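# A Short Proof That C-Deterministic Context-free Languages Are Learnable in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of Yokomori's theorem that c-deterministic context-free languages are learnable in polynomial time from membership queries and equivalence queries. The learner keeps a set of contexts and a set of refuted rules, and each counterexample enlarges one of the two. No characteristic graph, parser, diagnosis procedure or observation table is used.

It is also shown that one quantifier in the original definition has to be corrected. With the definition as printed, the original algorithm can run forever, and under standard cryptographic assumptions no polynomial time learner exists.

## 1 Introduction

Angluin [2] showed that regular sets can be learned in polynomial time from membership queries and equivalence queries. Yokomori [13] stated an extension to *c-deterministic* context-free grammars, in which the language of a nonterminal can be read off from a context in which it occurs. A journal treatment was given by Shirakawa and Yokomori [11].

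We prove this theorem from two short lemmas: a negative counterexample refutes a rule of the conjecture, and a positive counterexample names a new nonterminal of the target. The whole proof is in Sections 3.2–3.4, and it uses no outside result.

The statement needs one correction. The definition printed in [13] asks that *some* context of each nonterminal determine its language. The argument there applies this property to whichever context the teacher happens to supply. We therefore require it of *every* context. Section 3.6, which is independent of the main proof, shows that a correction cannot be avoided: with the printed definition, Theorems 4 and 8 of [13] are false.

## 2 Preliminaries

Let $\Sigma$ be a finite alphabet and $\lambda$ the empty string. A context-free grammar (CFG) is written $G=(N,\Sigma,P,S)$, and its size is $|G|=|N|+|P|$. The set of terminal strings derivable from $\alpha$ is $L(\alpha)$, and $L(G)=L(S)$.

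As in [13], languages are $\lambda$-free, and grammars are in *2-standard form* unless stated otherwise. This means that every rule has the form $A\to aB_1\cdots B_k$ with $a\in\Sigma$, $B_i\in N$ and $0\le k\le 2$.

A *context* is a pair $X=(x,z)$ of terminal strings. Its *quotient* in a language $L$ is
$$[X]=[x,z]=\{y\in\Sigma^+\mid xyz\in L\}.$$
We call $(x,z)$ a *context of the string* $w$ if $w=xyz$ for some $y\ne\lambda$, and a *context of the nonterminal* $A$ if $S\Rightarrow^* xAz$.

### 2.1 An Example

Let $M=\{a^nb^n\mid n\ge1\}$. The language $L=McM$, which is the running example of [13], is generated by
$$S\to aEC,\quad C\to cF,\quad F\to aE,\quad E\to b\mid aEB,\quad B\to b.$$
The contexts of $E$ are $(a^{i+1},b^icw)$ and $(wca^{i+1},b^i)$, where $i\ge0$ and $w\in M$. Each has quotient $\{a^kb^{k+1}\mid k\ge0\}=L(E)$. Likewise, all contexts of $S,C,F,B$ have quotients $L,\ cM,\ M,\ \{b\}$, respectively. So any context of a nonterminal can serve as a name for it.

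### 2.2 C-Deterministic CFGs

A CFG $G$ is *c-deterministic* if $[X]=L(A)$ for every nonterminal $A$ and every context $X$ of $A$, quotients being taken in $L(G)$. It is *weakly c-deterministic* if every nonterminal has at least one such context. The weak form is the one printed in [13]. A language has either property if some grammar for it does.

## 3 Learning CFGs

### 3.1 Learning Protocols

Let $L$ be generated by an unknown grammar $G_0=(N_0,\Sigma,P_0,S_0)$. A *membership query* asks whether a string is in $L$. An *equivalence query* submits any grammar $G$ in 2-standard form. The teacher says *yes* if $L(G)=L$. Otherwise it returns a counterexample of its choice, either *positive* (in $L-L(G)$) or *negative* (in $L(G)-L$).

A deterministic algorithm *learns in polynomial time* if it halts with a grammar for $L$ and, at every moment, the time used is bounded by a polynomial in $|G_0|$ and the length of the longest counterexample received so far (see [4]).

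### 3.2 Candidate Rules

The nonterminals of a conjecture are contexts, and the start symbol is $S=(\lambda,\lambda)$. Thus $[S]=L$. The *candidate rules* over a set $N$ of contexts are all rules in 2-standard form with nonterminals in $N$.

For $\alpha=aX_1\cdots X_k$, put $[\alpha]=a[X_1]\cdots[X_k]$. A rule $X\to\alpha$ is *true* if $[\alpha]\subseteq[X]$. A string $w$ *refutes* the rule if some substring of $w$ lies in $[\alpha]-[X]$. No string refutes a true rule.

### 3.3 Learning Algorithm

Let $G(N,R)$ be the grammar consisting of the candidate rules over $N$ that are not in $R$.

**[Algorithm B]**

> set $N=\{S\}$ and $R=\emptyset$;
>
> **while** the equivalence query on $G=G(N,R)$ returns a counterexample $w$ **do**
>
> - **if** $w\in L$, add to $N$ all contexts of $w$;
> - **else** add to $R$ all rules of $G$ that $w$ refutes;
>
> output $G$.

**Lemma 1** *A negative counterexample $w$ refutes a rule of the current conjecture $G$.*

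Proof. Choose a shortest substring $y$ of $w$ such that, for some $X\in N$, we have $X\Rightarrow^*y$ in $G$ but $y\notin[X]$. One exists, since $y=w$ and $X=S$ qualify. Let the derivation begin with the rule $X\to aX_1\cdots X_k$, so that $y=ay_1\cdots y_k$ with $X_i\Rightarrow^*y_i$. Each $y_i$ is shorter than $y$, hence lies in $[X_i]$. So $y\in[aX_1\cdots X_k]-[X]$. □

Call $X\in N$ a *name* of $A\in N_0$ if $[X]=L(A)$. From the start, $S$ is a name of $S_0$.

**Lemma 2** *If $G_0$ is c-deterministic, a positive counterexample $w$ gives a name to a nonterminal of $G_0$ that had none.*

Proof. Fix a derivation of $w$ in $G_0$. Each nonterminal in it has a context that is also a context of $w$, so each has a name after the update. Suppose each had a name before. Replace each by one such name, using $S$ for $S_0$. Every rule $A\to\alpha$ of $G_0$ satisfies $L(\alpha)\subseteq L(A)$, so the rules used become true candidate rules, and these are not in $R$. Hence $w\in L(G)$, a contradiction. □

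### 3.4 Time Efficiency

**Theorem 3** *Algorithm B learns c-deterministic CFGs in polynomial time. If $G_0$ has $n$ nonterminals and the counterexamples have length at most $m$, it makes at most $n+3|\Sigma|n^3m^6$ equivalence queries.*

Proof. By Lemma 2 there are at most $n-1$ positive counterexamples, so only finitely many candidate rules ever arise. By Lemma 1 each negative counterexample puts a new one into $R$. Hence the algorithm halts, and it does so only on the answer *yes*.

At any moment, let $m\ge1$ bound the lengths of the counterexamples so far. Each has at most $m^2$ contexts, so $|N|\le nm^2$, and there are at most $r=3|\Sigma|(nm^2)^3$ candidate rules. Thus there have been at most $r$ negative counterexamples and at most $n+r$ equivalence queries.

To decide whether $w$ refutes a rule, try its at most $m^2$ nonempty substrings and the at most $m$ ways of splitting each as $ay_1\cdots y_k$. Each trial takes at most three membership queries, of length at most $2m$. So every round takes time polynomial in $|\Sigma|$, $n$ and $m$. □

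### 3.5 Implications

The applications made in [13] all survive the correction. The right-linear grammar of a deterministic finite automaton is plainly c-deterministic, so the regular sets are covered.

A grammar is *simple deterministic* if it has at most one rule $A\to a\alpha$ for each $A$ and $a$. It is *suffix-free* if no $L(A)$ contains both a string and a proper suffix of that string.

**Corollary 4** *Suffix-free simple deterministic grammars are learnable in polynomial time.*

Proof. We check c-determinism as in [13]. If $(x,z)$ is a context of $A$, there is a leftmost derivation $S_0\Rightarrow^*xA\alpha$ with $z\in L(\alpha)$. By determinism, the strings of $L$ that begin with $x$ form $xL(A)L(\alpha)$. The set $L(\alpha)$ is suffix-free, being a product of suffix-free sets. Hence $yz\in L(A)L(\alpha)$ iff $y\in L(A)$, that is, $[x,z]=L(A)$. □

A grammar is *harmonic* [12] if all contexts of each nonterminal $A$ have the same quotient, which we denote by $Q(A)$. In the next statement, size means the total length of the rules.

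**Corollary 5** *Harmonic linear grammars without $\lambda$-rules are learnable in polynomial time.*

Proof. Eliminate unit rules and useless nonterminals, which creates no new contexts. Cut the long rules into rules of the forms $A\to aB$, $A\to Ba$ and $A\to a$. The contexts of a fresh nonterminal are the pairs $(xu,vz)$, with $u,v$ fixed and $(x,z)$ ranging over the contexts of one old nonterminal. So the grammar remains harmonic.

Run Algorithm B with candidate rules of these three forms, putting $[Xa]=[X]a$. Each conjecture can be converted to 2-standard form in polynomial time [9] before it is submitted. Lemma 1 and the counting are unchanged. Lemma 2 holds with $Q(A)$ in place of $L(A)$, because the rules remain true. Indeed, if $A\to aB$ is a rule and $(x,z)$ is a context of $A$, then
$$aQ(B)=a[xa,z]\subseteq[x,z]=Q(A).$$
The case $A\to Ba$ is symmetric, and a rule $A\to a$ gives $xaz\in L$. □

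### 3.6 Weakly C-Deterministic CFGs

We now show why the printed definition must be changed. Any grammar becomes weakly c-deterministic once each nonterminal is given a private prefix, and the teacher need never reveal these prefixes.

Let $G$ be a grammar over an alphabet $\Gamma\supseteq\{a,b\}$, with nonterminals $A_1,\dots,A_n$ and start symbol $A_1$. Let $e,f$ be new letters. For a *key* $\kappa\in\{a,b\}^k$, put
$$x_i=e\kappa a^ib,\qquad L_\kappa=f^*\Big(L(G)\cup\bigcup_i x_iL(A_i)\Big).$$
Then $L_\kappa\cap\Gamma^*=L(G)$.

**Lemma 6** *$L_\kappa$ has a weakly c-deterministic grammar of size at most $C(|G|+k)$, where $C$ is an absolute constant.*

Proof. No $x_i$ is a prefix of another. Add to $G$ a nonterminal $T_p$ for each proper prefix $p$ of some $x_i$, write $T_{x_i}=A_i$, and take $T_\lambda$ as the start symbol. Add the rules

- $T_p\to sT_{ps}$, whenever $s$ is a letter and $ps$ is a prefix of some $x_i$;
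- $T_\lambda\to fT_\lambda$;
- $T_\lambda\to\alpha$, for each rule $A_1\to\alpha$.

This grammar generates $L_\kappa$. For $p\neq\lambda$, the context $(p,\lambda)$ of $T_p$ has quotient $L(T_p)$. For $T_\lambda$, use $(f,\lambda)$. □

These contexts have a nonempty left part, as [13] also demands. Discarding useless nonterminals and merging those with equal languages makes the grammar reduced in the sense of [13], and keeps it weakly c-deterministic.

**Theorem 7** *There are a weakly c-deterministic language and a teacher for which Algorithm A of [13] never halts.*

Proof. We use only the following features of that algorithm. It starts with no rules. Its nonterminals are $S$, standing for $L$, and the triples $(x,y,z)$ with $x,y\ne\lambda$ and $xyz$ a positive counterexample, each standing for the quotient of $(x,z)$. Its conjecture $H$ contains every true rule in 2-standard form over these nonterminals that involves a triple.

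Let $L$ be obtained by Lemma 6, with any key, from a grammar for
$$K=\{a^ncb^n\mid n\ge1\}\cup\{a^idb^j\mid i\ge1,\ j\ge2i\}.$$
The teacher returns a negative counterexample if there is one, and otherwise a missing string $a^ncb^n$. We show that it can always do so.

After the first counterexample, every nonterminal of $H$ derives a string over $\{a,b,d\}$. To see this, let $X=(x,y,z)$ come from $a^lcb^l$. The true rules of the forms $(x,sy',z)\to s\,(xs,y',z)$ and $(x,s,z)\to s$ give $X\Rightarrow^*y$, which suffices if $y$ has no $c$. If $y$ contains $c$, put $Y=(a^lc,b^l,\lambda)$. Its quotient is $\{b^l\}$, so $X\to dYY$ is true and $X\Rightarrow^*db^{2l}$. For the start symbol, use the true rule $S\to a\,(a,a^{l-1}cb^l,\lambda)$.

Suppose now that $L(H)\subseteq L$ and that $H$ generates every $a^ncb^n$. For large $n$, a derivation tree of this string repeats a nonterminal along a path:
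$$S\Rightarrow^*xXz,\qquad X\Rightarrow^*uXv,\qquad X\Rightarrow^*y,\qquad uv\ne\lambda,\qquad xuyvz=a^ncb^n.$$
All the strings $xu^tyv^tz$ lie in $K$. This forces $u=a^p$ and $v=b^p$ with $p\ge1$, and $c$ occurs in $y$. Replace $y$ by a string $y'\in\{a,b,d\}^*$ derivable from $X$. For large $t$, the string $xu^ty'v^tz\in L(H)$ has no $c$ and has fewer than twice as many $b$'s as $a$'s. It is therefore not in $L$, a contradiction. □

The obstacle is not special to that algorithm.

**Theorem 8** *Suppose weakly c-deterministic CFGs over $\{a,b,e,f\}$ are learnable in polynomial time. Then one algorithm learns every 2-standard grammar $G$ over $\{a,b\}$, in time polynomial in $|G|$ and $m$, from any teacher whose counterexamples have length at most $m$.*

Proof. Let $\mathcal M$ be the assumed learner, with a nondecreasing polynomial time bound $q$. We may assume that it stops only after a *yes*. Given a teacher for $L(G)$, run $\mathcal M$ and answer its queries as follows.

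- For a membership query $f^jw$ with $w\in\{a,b\}^*$, ask the teacher about $w$. Answer all other membership queries *no*.
- For an equivalence query, delete the rules containing $e$ or $f$ and submit the result. If the answer is *yes*, output that grammar and stop. Otherwise pass the counterexample to $\mathcal M$.

Every answer given to $\mathcal M$ is correct for $L_\kappa$, except possibly the answer to a membership query with a prefix in $f^*e\kappa$.

For the analysis, take the least $k$ such that $2^k>t$, where $t=q(C(|G|+k),m)+1$. Then $k=O(\log(|G|+m))$, so $t$ is polynomial in $|G|$ and $m$. If $\mathcal M$ ran for $t$ steps, its queries would exclude at most $t$ keys of length $k$. For a remaining key $\kappa$, these steps would begin a legitimate run on $L_\kappa$ that exceeds the bound $q$. So the simulation stops earlier, with a correct grammar. □

Replacing equivalence queries by tests on random examples [3] turns the algorithm of Theorem 8 into a polynomial time prediction algorithm with membership queries. It applies in particular to nondeterministic finite automata, which are 2-standard grammars apart from the empty string. Angluin and Kharitonov [5] proved that no such prediction algorithm exists for these automata if any one of the following is intractable: deciding quadratic residuosity, inverting RSA, or factoring Blum integers. Under any of these assumptions, weakly c-deterministic CFGs are not learnable in polynomial time.

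One reading remains, in which the time bound is imposed only at the end of the run. The learnability claim of [13] is then true with the printed definition, but only through a known loophole (cf. [4]) that has nothing to do with c-determinism.

**Proposition 9** *One algorithm learns every $\lambda$-free context-free language over $\Sigma$ in total time polynomial in the length of the longest counterexample of the whole run.*

Proof. Submit all 2-standard grammars in turn until some $G$ is accepted, after $t$ steps, say. Fix a letter $a$ and ask whether $a^t\in L$. In time polynomial in $t$, build a grammar that differs from $G$ exactly on $a^t$, either by adding a chain of rules from a new start symbol or by intersecting with a finite automaton. Submit it. The teacher must return $a^t$. Output $G$. □

## 4 Discussions

We have proved the learnability theorem for c-deterministic CFGs with the same queries and the same form of conjecture as in [13], and with a time bound that holds throughout the run. For the definition as printed, we have proved only the degenerate bound of Proposition 9. Theorems 7 and 8 explain why more should not be expected.

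The ideas behind Algorithm B have earlier sources. Conjecturing all rules and discarding the false ones is due to Angluin [1, 2], building on Shapiro [10], and the minimal choice in Lemma 1 is a condensed form of their backtracing argument. Drawing nonterminals from positive counterexamples, and counting as in Lemma 2, is due to Ishizaka [8] and Yokomori [13]. Testing rules on substrings of the data is standard in the distributional learning of Clark and Yoshinaka [6, 7, 14], whose "dual" learners also use contexts as nonterminals. To our recollection, the every-context definition is the one used in the literature following [11], and we claim no credit for it. We did not have the full texts of [6, 7, 11, 14] at hand, and describe their methods from memory.

The simplification lies in what can be left out. The argument of [13] constructs a characteristic graph and proves three lemmas that locate contexts in short strings. It then parses each negative counterexample and runs a recursive diagnosis procedure on the tree. None of this is needed here.

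The table-based distributional learners are the closest to ours, and the gain over them is smaller. They keep a set of test strings beside the set of contexts and define the validity of a rule relative to the resulting table. Their analysis follows the conjecture as each of the two sets grows. In Algorithm B a negative counterexample is used once and forgotten, and whether it refutes a rule does not depend on the state of the learner. Lemma 1 is therefore all that has to be said about negative counterexamples.
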